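\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\title{Intransitive Source Preferences in Age-Based Gossiping:\\ The Worst-Case Loss in Version Age}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a gossip network that learns about an updating event from $K$ sources of different reliability, each transmitting at $\rho$ times the rate of the event. For two sources, Kaswan and Ulukus let a node prefer the more reliable packet unless it is more than $G$ versions older. This adds at most $G$ to the version age. We determine how far such a guarantee extends. In the worst case over directed networks with unrestricted gossip rates, the added age for $G=1$ stays bounded with three sources, but is $\Theta(\rho)$ with four or more. For $G\geq 2$ it is $\Theta(\rho^{G-1})$ with three sources and $\Theta(\rho^{G})$ with four or more. Here $K$ and $G$ are fixed and $\rho\to\infty$. More generally, we find the worst-case exponent of every deterministic, shift-invariant pairwise rule in which a packet fresher by more than $G$ versions always wins. The exponent is the size of a minimum cut, and it is zero exactly when the rule is, up to ties, a ranking by version number plus a source bonus. The lower bound is a network that computes with cyclic preferences. In contrast, on the fully connected network all these rules add at most $4G$ to the age, for any number of sources and any rates.
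\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ nodes follow an event whose version number $V_E(t)$ grows as a Poisson process of rate $\lambda_E$. Reports about the event come from $K\geq2$ sources, numbered from the least reliable to the most reliable. Sensors of several grades and news outlets of differing reputation are two examples. Each node stores one packet and gossips it to other nodes. If node $i$ stores version $V_i(t)$, its version age is $X_i(t)=V_E(t)-V_i(t)$ \cite{yates,survey}.

Kaswan and Ulukus \cite{ku1} introduced this setting for $K=2$, with nodes that give up one version of freshness in return for reliability. They later allowed a general gap $G$ \cite{ku2}. Their rule, which we call the \emph{gap rule}, makes sense for any $K$:
\begin{itemize}
\item Of two packets from the same source, a node keeps the fresher one.
\item Of two packets from different sources, a node keeps the more reliable one, unless the other is fresher by more than $G$ versions.
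\end{itemize}
The benchmark in \cite{ku1} is the \emph{freshness-first} rule, which always keeps the fresher packet. The recursions in \cite{ku1} imply that, for $K=2$ and $G=1$, the expected age under the gap rule exceeds this benchmark by at most one.

That analysis follows the best packet in a set of nodes, so it needs the preference to be transitive. With more sources, transitivity fails. Write $(v,k)$ for version $v$ from source $k$. For $K=4$ and $G=1$, a node accepts every exchange in
\begin{align}\label{eqn:pump}
(v,1)&\to(v-1,2)\to(v-2,3)\nonumber\\
&\to(v-3,4)\to(v-1,1),
\end{align}
and ends up one version older with no gain in reliability. It is not obvious that a network can repeat this cycle many times. Links fire at random, versions have random lifetimes, and one offer of a fresh packet undoes all the earlier exchanges.

The closest earlier works are \cite{ku1,ku2}, which treat two sources on the fully connected network by the stochastic hybrid system (SHS) method of \cite{yates}. Maranzatto and Michelen \cite{mm} describe freshness-first gossip on general networks by exploring transmissions backward in time, and we use this viewpoint for our upper bound. Outdated packets also displace fresh ones in \cite{timestomp}, but there an adversary falsifies timestamps, whereas all our nodes are honest. We know of no earlier bounds for the gap rule with $K\geq3$.

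We also borrow ideas from outside gossiping. The gap rule is a lexicographic semiorder in the sense of Tversky \cite{tversky}, and (\ref{eqn:pump}) is the money pump of decision theory \cite{dms}. Ajtai et al.\ \cite{afhn} study how errors accumulate in sorting and selection when close values may be compared wrongly. Iglesias, Ince and Loh \cite{iil} show that trees of pairwise matches on a cyclic triple can do arithmetic. More generally, simple tournaments with at least three vertices are functionally complete, a result credited in \cite{rps} to P\'alfy and Kearnes. Functional completeness assumes that the vertices are available as constants. Our circuit is given only three known packets, must locate the others itself, and has to run on nodes that retain packets from the past.

In this paper, every source transmits at total rate $\rho\lambda_E$, spread evenly over the nodes. We attach a cut number $\kappa$ to every rule in a class that contains the gap rules. We prove that the largest possible loss in version age, over all directed networks and gossip rates, is bounded if $\kappa=0$ and is $\Theta(\rho^\kappa)$ otherwise (Theorem~\ref{thm:main}). In particular, the rule of \cite{ku1} loses at most two versions with three sources. With four sources, it can raise the age of half of the nodes from at most $3$ to order $\rho$, so faster sources make the worst case worse. The network that shows this has polynomial size but very large gossip rates. We then show that the fully connected network loses at most $4G$, whatever the rates (Theorem~\ref{thm:complete}).

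\section{System Model and Chain Characterization}\label{sec:model}

A \emph{network} consists of a number $n$ of nodes and rates $\lambda_{ij}\geq0$. Node $i$ sends its packet to node $j$ at rate $\lambda_{ij}$. Each source sends the current version to each node at rate $\rho\lambda_E/n$. These transmissions and the event updates are independent Poisson processes. Initially $V_E=0$ and every node holds $(0,1)$.

A packet is a pair $a=(v,k)\in\mathbb{Z}\times\{1,\ldots,K\}$, and $v(a)$ denotes its version. For an integer $G\geq1$, a \emph{rule with tolerance $G$} is an irreflexive relation $a\succ b$, read ``$a$ beats $b$,'' with these properties:
\begin{itemize}
\item Of two distinct packets, exactly one beats the other.
\item Adding the same integer to both versions does not change the winner.
\item If $v(a)>v(b)+G$, then $a\succ b$.
\end{itemize}
A node that holds $a$ and is offered $b$ keeps the winner $a\circ b$, where $a\circ a=a$. Longer products are read from left to right.

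We run the given rule and the freshness-first rule on the same Poisson processes, and mark quantities for the latter with a bar. Let $x_i=\lim_{t\to\infty}\mathbb{E}[X_i(t)]$, and define $\bar x_i$ likewise. These limits exist and are finite. Indeed, $G+1$ event updates followed by source 1 updating every node reset the system, and this has probability bounded below in each unit of time. The \emph{worst-case loss} of the rule is
\begin{align}
\Delta(\rho)=\sup_{n,\,(\lambda_{ij})}\ \frac1n\sum_{i=1}^n(x_i-\bar x_i).
\end{align}

A \emph{chain} is a sequence of packets, each of which beats the one before it. One step of a chain lowers the version by at most $G$. A \emph{descent} is a chain that starts at a version above $G$ and ends at a negative version. Adding $u$ to all its versions gives a \emph{descent at offset $u$}. We use two simple facts.

\emph{Trimming.} Every descent contains a descent whose versions lie in $[-G,2G]$. To obtain it, stop at the first negative version and start at the last version above $G$ before that.

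\emph{Gluing.} A descent at offset $u$ followed by a descent at offset $u-1$ is a chain. This is because the first ends at a version at most $u-1$ and the second starts at a version at least $u+G$.

A set $B$ of versions is a \emph{cut} if every descent contains a packet with version in $B$. The \emph{cut number} $\kappa$ is the least size of a cut. Since $\{1,\ldots,G\}$ is a cut, $0\leq\kappa\leq G$. By trimming, a smallest cut lies in $[-G,2G]$, so finding $\kappa$ is a finite problem.

\begin{proposition}\label{prop:score}
We have $\kappa=0$ if and only if there are integers $\theta_1,\ldots,\theta_K$ such that a packet $(v,k)$ with a strictly larger score $v+\theta_k$ always wins.
\end{proposition}

\begin{IEEEproof}
Such a score never decreases along a chain. If a descent existed, gluing its shifts would give a chain whose versions tend to $-\infty$. Hence a score forces $\kappa=0$.

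Conversely, suppose there is no descent. Let $\varphi(a)$ be the least version on any chain that starts at $a$. Then $\varphi(a)\geq v(a)-G-1$, and shift invariance gives $\varphi(v,k)=v+\theta_k$. If $b\succ a$, then $\varphi(b)\geq\varphi(a)$. So $\varphi(a)>\varphi(b)$ implies $a\succ b$.
\end{IEEEproof}

\begin{proposition}\label{prop:gap}
The gap rule has $\kappa=0$ for $K=2$, $\kappa=G-1$ for $K=3$, and $\kappa=G$ for $K\geq4$.
\end{proposition}

\begin{IEEEproof}
For $K=2$, take $\theta_k=kG$ in Proposition~\ref{prop:score}.

For $K\geq3$ and $1\leq w\leq G-1$, the chain
\begin{align*}
(w+G,1),\ (w,2),\ (w-G,3)
\end{align*}
is a descent. For $K\geq4$, so is $(2G,1),(G,2),(0,3),(-G,4)$. These descents use different residue classes of versions modulo $G$. This gives both lower bounds, and it settles $K\geq4$ since $\kappa\leq G$.

For $K=3$, let $B=\{1,\ldots,G-1\}$. Let $\mathcal{U}$ consist of $(G,2)$, $(G,3)$, $(0,3)$ and all packets with version above $G$. The packets outside $\mathcal{U}$ whose versions are not in $B$ are $(G,1)$, $(0,1)$, $(0,2)$ and those with negative versions. None of them beats a member of $\mathcal{U}$. A chain that starts in $\mathcal{U}$ and avoids $B$ therefore stays in $\mathcal{U}$, so $B$ is a cut.
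\end{IEEEproof}

\section{Worst-Case Version Age Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Fix $K$ and a rule with tolerance $G$ and cut number $\kappa$.
\begin{enumerate}
\item[(a)] If $\kappa=0$, then $0\leq X_i(t)-\bar X_i(t)\leq G+1$ at all times, at every node of every network.
\item[(b)] At every node of every network,
\begin{align}
0\leq x_i-\bar x_i\leq(3G+1)(1+K\rho)^{\kappa}.
\end{align}
\item[(c)] If $\kappa\geq1$, there are $c,C,\rho_0>0$, depending only on the rule, with the following property. For each $\rho\geq\rho_0$ there is a network with $n\leq\rho^{C}$ nodes, at least half of which satisfy
\begin{align}
\bar x_i\leq3\quad\text{and}\quad x_i\geq c\rho^{\kappa}.
\end{align}
\end{enumerate}
Consequently, $\Delta(\rho)=\Theta(\rho^\kappa)$ as $\rho\to\infty$ whenever $\kappa\geq1$.
\end{theorem}

We prove (a) and (b) here, and (c) in Section~\ref{sec:lower}.

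\begin{IEEEproof}[Proof of (a) and (b)]
Fix $i$ and $t$. Let $T$ be the time of the latest source transmission from which a time-ordered path of transmissions reaches node $i$ by time $t$. If there is none, the node holds version $0$ under both rules. Otherwise put $v=V_E(T)$, so that $V_i(t)\leq\bar V_i(t)=v$.

After any transmission, the receiver's packet equals or beats both its previous packet and the offered one. Following the path, we obtain a chain from a packet of version $v$ to the packet of node $i$ at time $t$. Every packet on it is the initial packet or was sent by a source. If $\kappa=0$, no chain loses more than $G+1$ versions, which proves (a).

Call a version \emph{silent} if no source transmits during its lifetime. For convenience, extend the Poisson processes to negative times. Since $T$ is a stopping time for the processes read backward from $t$, the versions $v-1,v-2,\ldots$ are silent independently, each with probability $1/(1+K\rho)$.

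Divide these versions into consecutive blocks of length $3G+1$, and write each block as $u+[-G,2G]$. Fix a smallest cut $B$. Let $J$ be the index of the first block in which all of $u+B$ is silent. Then $\mathbb{E}[J]=(1+K\rho)^\kappa$.

We claim that $V_i(t)\geq v-J(3G+1)$. This is clear if the right side is at most $0$. Otherwise, no packet with version in $u+B$ has ever been in the network. If our chain ended below the block, it would be a descent at offset $u$ avoiding $u+B$, which is impossible. Taking expectations proves (b).
\end{IEEEproof}

\section{A Network That Attains the Bound}\label{sec:lower}

The network stores recent source packets in separate nodes. A circuit then searches them for a long chain and drives its output down that chain. We first design the circuit, then turn its gates into nodes, and finally supply its inputs.

\subsection{Computing with Pairwise Comparisons}

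A \emph{circuit} has input packets $z_0,\ldots,z_m$ and a sequence of gates. Each gate computes $a\circ b$, where $a$ and $b$ are inputs or earlier gates. The circuit is \emph{grounded} if every gate has at least one operand that is $z_0$ or an earlier gate.

The \emph{distance} of an input packet is the least number of steps in a chain of input packets from $z_0$ to it. An input is \emph{$L$-admissible} if some input packet has finite distance at least $L$, and
\begin{align}\label{eqn:admissible}
z_1\succ z_0,\qquad z_2\succ z_1,\qquad z_0\succ z_\tau\ \text{ for all }\tau\geq2.
\end{align}
A \emph{ladder of length $i$} is a chain $p_0,\ldots,p_i$ in which $p_j\succ p_l$ whenever $l\geq j+2$. Its packets are distinct. Every shortest chain between two packets is a ladder, since it has no shortcut.

\begin{lemma}\label{lem:circuit}
For $m,L\geq2$ there is a grounded circuit, of size polynomial in $m$ and $L$, whose output on every $L$-admissible input is the last packet of a ladder of length $L$ made of input packets.
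\end{lemma}

\begin{IEEEproof}
All statements below refer to admissible inputs. We access $z_1$ through the gate $z_0\circ z_1$. With this convention, every gate below has an operand that is $z_0$ or an earlier gate.

\emph{Logic.} A \emph{bit} is a wire that carries $z_0$ (false) or $z_1$ (true). For bits $\beta$ and $\beta'$, the wire $\beta\circ\beta'$ is their OR. By (\ref{eqn:admissible}), the wire $\beta\circ z_2\circ z_1\circ z_0$ is the negation of $\beta$. We can therefore simulate any Boolean circuit.

For the next two operations, suppose that wires $p_0=z_0$, $p_1=z_1,\ldots,p_i$ carry a ladder, where $i\geq1$.

\emph{Testing.} For $\tau\geq2$, we compute a bit that says whether $p_0,\ldots,p_i,z_\tau$ is a ladder. This holds exactly when $i$ is the least index $l$ with $z_\tau\succ p_l$. Here we use that $z_\tau\neq p_0$, and that $z_\tau=p_l$ would imply $z_\tau\succ p_{l-1}$. For $1\leq l\leq i$, form
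\begin{align}
y_l=z_\tau\circ p_l\circ p_{l-1}\circ\cdots\circ p_0.
\end{align}
Offering $p_{j-1}$ fixes $p_j$ and turns $p_{j+1}$ into $p_{j-1}$. It thus maps $\{p_j,p_{j+1}\}$ bijectively onto $\{p_{j-1},p_j\}$. The running product becomes $p_j$ at the first offer $p_j$ that $z_\tau$ does not beat, which happens at $p_0$ at the latest. Hence $y_l$ is a bit.

If $z_\tau$ does not beat $p_l$, the product after two offers is $p_l$. If $z_\tau$ beats $p_l$ but not $p_{l-1}$, it is $p_{l-1}$. The remaining offers map these two packets to the two truth values, in a way that depends only on $l$. Negating $y_l$ if necessary, we get a bit $r_l$ that is false in the first case and true in the second. So the least $l$ with $r_l$ true is the least $l$ with $z_\tau\succ p_l$, and neither exists without the other. The test is $r_i\wedge\neg r_{i-1}\wedge\cdots\wedge\neg r_1$.

\emph{Selecting.} Suppose that exactly one of the bits $\beta_2,\ldots,\beta_m$ is true, and that the corresponding input beats $p_i$. We put that input on a wire. For each $\tau$, let $w_0=\beta_\tau$ and
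\begin{align}
w_{j+1}&=w_j\circ p_{j+2}\circ p_{j+1}, && 0\leq j\leq i-2,\\
s_j&=w_j\circ p_{j+2}\circ\cdots\circ p_i, && 0\leq j\leq i-1,
\end{align}
where $s_{i-1}=w_{i-1}$. If $\beta_\tau$ is false, then $w_j=s_j=p_j$ for all $j$. If it is true, then $w_j=p_{j+1}$ and $s_j=p_i$. Now set
\begin{align}
f_\tau=z_\tau\circ s_0\circ\cdots\circ s_{i-1}\circ p_i.
\end{align}
If $\beta_\tau$ is false, this product becomes $p_0$ and then follows the ladder to $p_i$. If $\beta_\tau$ is true, it remains $z_\tau$. Thus $f_2\circ\cdots\circ f_m$ is the selected input.

\emph{Searching.} Describe a ladder by address bits that mark, for each $j\geq2$, exactly one input carrying $p_j$. Repeated selection turns such a description into wires that carry the ladder.

At stage $i$, the circuit has descriptions of ladders $\Gamma_{i,2},\ldots,\Gamma_{i,m}$ of length $i$ starting at $z_0$. The invariant is that every input packet at distance $i$ ends one of them. At stage 1 they all equal $(z_0,z_1)$, and the invariant follows from (\ref{eqn:admissible}).

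For $i<L$, test for all pairs $(\sigma,\tau)$ whether $z_\tau$ extends $\Gamma_{i,\sigma}$. If $z_\tau$ has distance $i+1$, it beats a packet at distance $i$, and that packet ends some $\Gamma_{i,\sigma}$. Appending $z_\tau$ gives a shortest chain, so this test succeeds. In particular, admissibility ensures that some test succeeds.

Let $\Gamma_{i+1,\tau}$ be $\Gamma_{i,\sigma}$ followed by $z_\tau$, for the least successful $\sigma$. If there is no such $\sigma$, use instead the ladder given by the lexicographically first successful pair. This preserves the invariant. The new addresses are computed from the old addresses and the tests by a Boolean circuit of polynomial size. The output is the last packet of $\Gamma_{L,2}$.
\end{IEEEproof}

\subsection{From Gates to Gossiping Nodes}

A node with links from $a$ and $b$ need not hold $a\circ b$, because it may retain an earlier packet that beats both. We use grounding to remove such a packet.

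Represent every input and gate by a node, and call the input nodes \emph{taps}. Consider a gate $a\circ b$, where $a$ is $z_0$ or an earlier gate. Tracing such operands backward gives wires $a_0=z_0,a_1,\ldots,a_s=a$, in which the value of each wire equals or beats that of the previous one. Give the gate node links from
\begin{align}\label{eqn:links}
z_2,\ a_0,\ a_1,\ \ldots,\ a_s,\ b,\ a,
\end{align}
in this order. Parallel links cause no difficulty, since they merge into one link with the sum of their rates. List all links gate by gate, in the order of the circuit.

\begin{lemma}\label{lem:nodes}
Suppose that at time $t$ the taps hold an admissible input $z_0,\ldots,z_m$, and that:
\begin{enumerate}
\item[(i)] The last transmissions before $t$ on the listed links occur in the listed order. They all follow the last transmission to a tap and the last source transmission.
\item[(ii)] Every packet held by a gate node up to time $t$, other than $z_0$ and $z_1$, is beaten by $z_0$.
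\end{enumerate}
Then at time $t$ every gate node holds the value of its gate.
\end{lemma}

\begin{IEEEproof}
We show by induction that each gate node is correct from its last reception until $t$. Let $T_1<\cdots<T_{s+4}$ be the last transmission times on the links (\ref{eqn:links}). From $T_1$ on, all the senders hold their correct values. Let $y$ be the packet at the node just after $T_{s+3}$, the last transmission on the link from $b$.

We claim that $y\in\{a,b\}$. Suppose first that the node has held $y$ since before $T_1$. Then $y$ survived offers of $z_2$ and $z_0$. By (ii) and $z_2\succ z_1$, this forces $y=z_0=a_0$. Since $y$ also survived $a_1,\ldots,a_s$, it equals each of them in turn, and so $y=a$.

Otherwise the node last acquired $y$ at or after $T_1$. It did not do so over the link from $z_2$, because $z_0$ beats $z_2$ and is offered later. If $y$ came over the link from $a_j$, it survived $a_{j+1},\ldots,a_s$, and again $y=a$. The two remaining links carry $b$ and $a$. This proves the claim.

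Moreover, $y$ equals or beats $b$, and only $a$ is offered after $T_{s+3}$. The node therefore ends with $y\circ a=a\circ b$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Scale time so that $\lambda_E=1$. We observe the system at an arbitrary, sufficiently late time. Relabel that time as $0$ and the version then current as $0$. As before, extend the Poisson processes to the whole past.

\emph{1) A fixed initial ladder.} Since $\kappa\geq1$, a trimmed descent exists. Glue its copies at offsets $-2G,-2G-1,\ldots,-4G$. Among the packets of this chain, take a shortest chain $q_0,\ldots,q_r$ with the same endpoints. It is a ladder that depends only on the rule. Its versions lie in $[-5G,0]$, and
\begin{align}\label{eqn:q}
v(q_0)\geq1-G,\qquad v(q_r)\leq-4G-1,
\end{align}
so that $r\geq2$.

An \emph{antenna} is a node with no incoming gossip link. For each $j\leq r$, form a \emph{special group} of $\lceil n/\rho\rceil$ antennas, each with a link of rate $1$ to tap $j$. We will have $n\geq\rho$, so each source reaches each special group at a rate in $[1,2]$. Let $\mathcal{A}$ be the following event:
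\begin{itemize}
\item There are exactly $2G$ event updates in $(-1,0]$, none in $(-2,-1]$, and exactly $5G$ in $(-3,-2]$.
\item For each $j\leq r$, special group $j$ receives exactly one packet during $(-3,0]$. This packet is $q_j$, and its antenna forwards it before time $0$.
\end{itemize}
This event prescribes finitely many Poisson points, at rates bounded above and below. Hence $\mathbb{P}(\mathcal{A})\geq\alpha$ for some $\alpha>0$ that depends only on the rule.

\emph{2) The rest of the network.} Set $\varepsilon=\alpha/12$ and
\begin{align}
L&=\left\lfloor\frac{\varepsilon\rho^\kappa}{2^{3G+2}G(4K)^\kappa}\right\rfloor, & M&=G(L+1),\\
D&=\frac{M+2G+1}{\varepsilon}, & d&=\left\lceil\frac{(K\rho D)^2}{\varepsilon}\right\rceil,
\end{align}
and let $P=\lceil9K\rho D/\varepsilon\rceil$. Take $\rho$ large enough that $L\geq4$ and $\rho\geq16(r+1)$.

Build $d$ \emph{channels}. A channel has $n/(4d)$ antennas, all linked to the first node of a directed path of $P$ nodes. The last node of the path is a tap. Every link of a channel has rate $2P/3$. The \emph{travel time} of a source packet sent to one of these antennas is the time it would need to reach the tap if every node accepted and kept it. This is a sum of $P$ independent exponentials, with mean $3/2$ and variance $9/(4P)$.

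Use the special taps as $z_0,\ldots,z_r$ and the channel taps as the remaining inputs. Attach the circuit of Lemma~\ref{lem:circuit} with $m=r+d$, wired as in (\ref{eqn:links}). Call the path nodes, taps and gate nodes \emph{inner}. Their number $n_0$ is bounded by a polynomial in $\rho$ and does not depend on $n$.

Let $n$ be the least multiple of $4d$ that is at least $8K\rho D(n_0+1)/\varepsilon$. Then $n\leq\rho^C$ for a suitable $C$. There are $n/4$ channel antennas, at most $n/8$ special antennas, and at most $n/8$ inner nodes. Make every remaining node a \emph{listener}, that is, a copy of the output gate with its own incoming links and no outgoing link. At least half of the nodes are listeners. Fix one, and regard it as the output gate.

Let $Q$ be the number of listed links. Let $\Lambda$ be the total rate of the event, the sources, and the antenna and path links. Give the $e$th listed link the rate $\Lambda(Q/\varepsilon)^e$, and use the same rates for all copies of the output gate.

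\emph{3) Six unlikely events.} Call a version $u<0$ \emph{complete} if every source sent a packet to a channel antenna during its lifetime. Distinct versions are complete independently. Each is incomplete with probability at most $K/(1+\rho/4)\leq4K/\rho$. The expected number of source transmissions in $(-D,0]$ is $K\rho D$. Each of the following events has probability at most $\varepsilon$.
\begin{enumerate}
\item[F1.] There are fewer than $M+2G+1$ event updates in $(-D,0]$. Apply Markov's inequality to the time needed for that many updates.
\item[F2.] A source transmits to an inner node or to our listener in $(-D,0]$. The expected number of such transmissions is $K\rho D(n_0+1)/n$.
\item[F3.] The antennas of some channel receive two source transmissions in $(-D,0]$. The expected number of such pairs is at most $(K\rho D)^2/d$.
\item[F4.] Some packet sent to a channel antenna in $(-D,0]$ has travel time outside $(1,2)$. By Chebyshev's inequality, the expected number of such packets is at most $9K\rho D/P$.
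\item[F5.] For some $u\in[-M,-4G-1]$, the interval $u+[-G,2G]$ contains $\kappa$ incomplete versions. A union bound gives at most $M2^{3G+1}(4K/\rho)^\kappa\leq\varepsilon$.
\item[F6.] Condition (i) of Lemma~\ref{lem:nodes} fails. Consider the times since the last point of the processes counted in $\Lambda$ and since the last transmission on each listed link. They are independent exponentials with rates $\Lambda(Q/\varepsilon)^e$, $0\leq e\leq Q$. Each of the $Q$ consecutive pairs is out of order with probability at most $\varepsilon/Q$.
\end{enumerate}
With probability at least $\alpha/2$, the event $\mathcal{A}$ occurs and none of F1--F6 does. We assume this in the next step.

\emph{4) The listener holds an old packet.} Packets from before time $-3$ have version at most $-7G$, so every $q_j$ beats them. Hence special tap $j$ holds $q_j$ at time $0$, and has otherwise held only such old packets.

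No packet sent after time $-1$ has reached a channel tap. These taps have therefore held only versions at most $-2G$, all of which $q_0$ beats by (\ref{eqn:q}). This proves (\ref{eqn:admissible}). It also proves condition (ii) of Lemma~\ref{lem:nodes}, because a packet at a gate node either came from a tap or dates from before time $-D$.

Next let $u\in[-M-G,-2G-1]$ be complete, and let $k$ be any source. The lifetime of $u$ lies within $(-D,-2]$, and during it $(u,k)$ entered some channel. Every other packet in that channel dates from before $-D$, so its version is at most $-M-2G-1$. The packet $(u,k)$ beats all of these, and its travel time is less than $2$. It is therefore at the tap at time $0$.

For each $u\in[-M,-4G-1]$, fewer than $\kappa$ versions in $u+[-G,2G]$ are incomplete. By the definition of $\kappa$ and by trimming, some descent at offset $u$ uses only complete versions in this interval. All its packets are at taps. Glue these descents, in decreasing order of $u$, after $q_0,\ldots,q_r$. The result is a chain of input packets from $z_0$ to a version at most $-M-1$. By (\ref{eqn:q}), its last packet is more than $GL$ versions older than $z_0$, and so has distance at least $L$. Thus the input is $L$-admissible.

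By Lemmas~\ref{lem:circuit} and~\ref{lem:nodes}, the listener holds the end of a ladder $p_0,\ldots,p_L$ whose versions are at most $0$. There are only $K$ packets of each version. Hence one of $p_0,\ldots,p_{L-2}$ has version at most $1-(L-1)/K$. That packet beats $p_L$, so $v(p_L)\leq G+1-(L-1)/K$. Since ages are nonnegative,
\begin{align}
x_i\geq\frac{\alpha}{2}\left(\frac{L-1}{K}-G-1\right)\geq c\rho^\kappa
\end{align}
for every listener $i$ and all large $\rho$.

\emph{5) The same listener is fresh under freshness-first.} Since $\lambda_E=1$, the value $\bar x_i$ is the expected time since the latest source transmission that has a time-ordered path to $i$. We count only paths through tap $0$. Its last transmission to $i$ lies at most one time unit back on average.

Measured back from that moment, let $Y_1,\ldots,Y_A$ be the times since the $A$ antennas of special group $0$ last transmitted. Each has mean $1$. Let $Y$ be their average, and let $\nu\geq1$ be the total source rate into the group. Given these times, the probability that no packet from the preceding $s$ time units was forwarded to the tap is
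\begin{align}
\exp\Big(-\frac{\nu}{A}\sum_{j=1}^{A}(s-Y_j)^+\Big)\leq e^{-(s-Y)^+}.
\end{align}
The right side integrates over $s\geq0$ to $Y+1$, which has mean $2$. Hence $\bar x_i\leq3$, and (c) is proved. Since no node has negative loss, we also get $\Delta(\rho)\geq(c\rho^\kappa-3)/2$. \hfill\IEEEQED

\section{The Fully Connected Network}\label{sec:complete}

We now return to the topology of \cite{ku1}, where $n\geq2$ and $\lambda_{ij}=\lambda/(n-1)$. Here we can allow more general sources and rules. The sources may have unequal rates with sum $\lambda_S>0$, each spread evenly over the nodes. When two versions differ by at most $G$, the choice between them may depend on the entire past. Otherwise the fresher packet wins.

A set of nodes need not have a best packet, so the test functions of \cite{ku1} do not carry over. We use a single test function that depends only on the ages. Put $\lambda'=n\lambda/(n-1)$.

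\begin{theorem}\label{thm:complete}
On the fully connected network, for any number of sources and any such choices,
\begin{align}
\limsup_{T\to\infty}\frac1T\int_0^T\frac1n\sum_{i=1}^n\mathbb{E}[X_i(t)]\,dt\leq\bar x_1+4G.
\end{align}
If $\lambda_S\geq\lambda'$, then $4G$ can be replaced by $2G$.
\end{theorem}

\begin{IEEEproof}
For an integer $g\geq0$, let $N_g$ count the nodes with $X_i\leq g$, and let $W_g$ count those with $g<X_i\leq g+G$. Then
\begin{align}\label{eqn:sums}
\sum_{g\geq0}(n-N_g)=\sum_{i=1}^nX_i,\qquad\sum_{g\geq0}W_g\leq Gn.
\end{align}
Our test function is
\begin{align}
\psi=\sum_{g\geq0}h(N_g),\qquad h(k)=\sum_{j=k}^{n-1}\frac{1}{\lambda_S+j\lambda'},
\end{align}
with $h(n)=0$. It starts at $0$ and satisfies $0\leq\psi\leq\sum_iX_i/\lambda_S$. Three kinds of transition change it.

First, an event update shifts the sequence $(N_g)$ by one place and inserts a zero. This contributes $\lambda_Eh(0)$ to the drift of $\psi$.

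Second, a node of age above $g$ is offered a packet of age at most $g$ at rate $(\lambda_S+N_g\lambda')/n$. It must accept if its age exceeds $g+G$. Each acceptance lowers $h(N_g)$ by $1/(\lambda_S+N_g\lambda')$. The contribution to the drift is at most $-(n-N_g-W_g)/n$.

Third, $N_g$ falls by one at a transmission only if a node counted in $W_g$ sends to a node counted in $N_g$. For $N_g\geq1$, the contribution to the drift is at most
\begin{align}\label{eqn:rollback}
\frac{W_g}{n}\cdot\frac{N_g\lambda'}{\lambda_S+(N_g-1)\lambda'}.
\end{align}

Under freshness-first, the second contribution is exactly $-(n-N_g)/n$ and the third is zero. Since $\mathbb{E}[\psi]$ stays bounded, Dynkin's formula and (\ref{eqn:sums}) give $\bar x_1=\lambda_Eh(0)$.

If $\lambda_S\geq\lambda'$, then (\ref{eqn:rollback}) is at most $W_g/n$. By (\ref{eqn:sums}), the drift of $\psi$ is at most $\bar x_1+2G-\frac1n\sum_iX_i$. Integrating and using $\psi\geq0$ proves the bound with $2G$.

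For general rates, (\ref{eqn:rollback}) is at most $2W_g/n$ when $N_g\geq2$. We count the drops of $N_g$ from $1$ to $0$ separately. Each adds $1/\lambda_S$ to $\psi$, and one transmission causes at most $G$ of them. In such a transmission, the only holder of the freshest version in the network adopts the sender's version. The number of distinct versions in the network therefore falls by one. This number starts at one, stays positive, and rises only at source transmissions, by at most one each time. So the expected number of such transmissions by time $T$ is at most $\lambda_ST$, and these drops add at most $GT$ to $\mathbb{E}[\psi]$. Altogether,
\begin{align}
0\leq\mathbb{E}[\psi(T)]\leq(\bar x_1+4G)T-\int_0^T\frac1n\sum_{i=1}^n\mathbb{E}[X_i(t)]\,dt,
\end{align}
which completes the proof.
\end{IEEEproof}

\section{Examples and Discussion}\label{sec:examples}

Table~\ref{tab:gap} combines Proposition~\ref{prop:gap} with Theorem~\ref{thm:main}. The entries for $K=2$ use the fact that $v+kG$ never decreases along a chain.

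\begin{table}[h]
\centering
\caption{Worst-case loss $\Delta(\rho)$ of the gap rule.}
\label{tab:gap}
\begin{tabular}{c|ccc}
 & $K=2$ & $K=3$ & $K\geq4$\\ \hline
$G=1$ & $\leq1$ & $\leq2$ & $\Theta(\rho)$\\
$G\geq2$ & $\leq G$ & $\Theta(\rho^{G-1})$ & $\Theta(\rho^{G})$
\end{tabular}
\end{table}

The simulations in \cite{ku1} use the fully connected network with $\lambda=0.1$ and total source rate $6$. For these values, Theorem~\ref{thm:complete} bounds the loss for $G=1$ by two versions. This holds for every $n\geq2$, however the source rate is divided among reliability levels.

When the topology is not known, Proposition~\ref{prop:score} and Theorem~\ref{thm:main} show that a rule in our class has a loss bounded over all networks and rates exactly when it follows a score. One choice is the score $v+kG$, with ties going to the more reliable source. It agrees with the gap rule on adjacent reliability levels. Since the score never decreases along a chain, it loses at most $(K-1)G$ versions on every network.

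Our lower bound uses a directed network whose largest rates are exponential in a power of $\rho$. We have not determined the worst-case loss for symmetric links or for polynomially bounded gossip rates, and we do not claim that the constants in Theorem~\ref{thm:complete} are sharp.

\end{document}
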